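# Incentives of an Agent Whose Policy Is Anticipated

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria can certify that an optimal agent need not respond to a sensitive attribute or influence a delicate variable. These certificates can fail when other players know the agent's policy and adapt to it. We give criteria for this setting. The agent commits to a policy for any number of decisions, and any number of respondents then play an equilibrium. All players have perfect recall. One subgraph, computable in polynomial time, yields criteria for materiality, response incentives, instrumental control incentives, impact incentives and value of control. The criteria are sound for every such diagram. They are complete whenever each respondent has private information and its payoffs may depend on what it knows and does. The materiality criterion unifies the requisite-observation test of decision analysis with the graphical content of Holmström's informativeness principle.

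## 1 Introduction

People adapt to the systems that judge them. Applicants prepare for an admissions rule, and sellers adjust to a ranking algorithm. A deployed policy therefore acts on the world both through its decisions and through what others expect those decisions to be.

Carey et al. [1] give sound and complete graphical criteria for the incentives of an agent that makes one decision in a fixed environment. They warn that their criteria may miss incentives when another player observes the policy and responds strategically, and they leave this case open. It includes strategic classification [2], contracts and mechanisms [3, 4], and Bayesian persuasion [5].

We find that a committed agent can inherit incentives from other players' utilities, but only from those of players whose behaviour can matter to it. Which players matter depends on which observations the agent uses, and that in turn depends on which players matter. The least solution of this recursion is a subgraph that we call the *strategic reduction*.

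**Overview of contributions.** After some setup (Section 2), we define the strategic reduction and show that it characterises materiality (Section 3). We then treat response incentives (Section 4), instrumental control incentives (Section 5) and impact incentives (Section 6). Sections 7 and 8 cover related work and limitations. Value of control is in Appendix A, and all proofs are in Appendix B.

**Running example (Scholarship).** A student chooses hidden effort $F\in\{0,1\}$. Her test score $S\in\{0,1\}$ equals 1 with probability $0.5+0.1F$. Her attendance at an evening class is $X=F\cdot A$, where the fair bit $A$ is a sensitive attribute, such as freedom from caring duties. A university observes $S$ and $X$ and chooses an award $D\in\{0,1\}$. The diagram is

$$F\to S,\qquad F\to X\leftarrow A,\qquad S,X\to D,\qquad S,D\to U,\qquad F,D\to V,$$

where $U$ is the university's utility and $V$ is the student's.

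Since $X$ is d-separated from $U$ given $S$ and $D$, the criteria of [1] say that $X$ is immaterial and that $A$ has no response incentive. Now let $U=S$ and $V=D-0.3F$, and let the student know the rule. Under a rule that ignores $X$, effort raises the expected award by at most $0.1$, so she does not work. Under $D=X$ it raises the expected award by $0.5$, so she does. Every optimal rule therefore uses $X$ and responds to $A$.

## 2 Setup

### 2.1 Diagrams and models

A *diagram* $\mathcal G$ is a finite directed acyclic graph of structure (chance) nodes, decision nodes and childless utility nodes. Each decision and utility node belongs to the *agent* or to one of $r\ge0$ *respondents*. We write $\mathrm{Pa}(V)$ for the parents of $V$ and $\mathrm{Fa}(V)=\mathrm{Pa}(V)\cup\{V\}$. These sets always refer to $\mathcal G$, even when we work in a subgraph. Directed paths may have length zero.

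Every player has *perfect recall*: its decisions are ordered, and $\mathrm{Fa}(D)\subseteq\mathrm{Pa}(D')$ whenever $D$ precedes $D'$. The first decision of respondent $i$ is $F_i$.

**Definition 1 (Typed diagram).** A diagram is *typed* if the following hold for each respondent $i$.

1. $F_i$ has a parent $T_i$, its *type*, which is a structure node whose children all belong to $i$.
2. Each decision of $i$ has a utility node of $i$ as a descendant, and each utility node of $i$ descends from a decision of $i$.
3. If a utility node $U$ of $i$ descends from a decision $F$ of $i$, then $\mathrm{Fa}(F)\subseteq\mathrm{Pa}(U)$.

This is the usual convention for Bayesian games [6]: a player's payoff may depend on its own information and actions.

Any diagram can be made typed without changing anyone's decision problem. For each respondent, discard the utility nodes that descend from none of its decisions. Then add a constant type, a zero utility node below its last decision, and the required edges. **Our soundness results therefore apply to untyped diagrams too, through this completion.**

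A *model* gives each node a finite domain. It gives each non-decision node $V$ a structural function $f^V$ of its parents and an independent exogenous variable. A *decision rule* is a function of the decision's parents and an independent uniform seed. We write $\varepsilon$ for all exogenous variables and seeds. The agent's rules form its *policy* $\pi$, and the respondents' rules form a profile $\sigma$. Each player's utility is the sum of its utility nodes, and the agent's is $\mathcal U$.

### 2.2 Anticipated policies

A *context* of a decision is an assignment to its parents. It is *possible* if it has positive probability when all rules are fully mixed. Under fully mixed rules, a respondent's *regret* at a possible context is the most conditional expected utility that it can gain by changing its action there.

**Definition 2 (Response; optimal pair).** A profile $\sigma$ is a *response* to $\pi$ if $(\pi,\sigma)$ is a limit of fully mixed profiles along which all respondents' regrets tend to zero. Limits refer to the conditional distributions that the rules induce. We then call $(\pi,\sigma)$ a *pair*. A pair is *optimal* if it maximises $\mathbb E[\mathcal U]$ among all pairs, and this maximum is the *value* of the model.

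The respondents thus play a sequential equilibrium [7] given the agent's commitment. As in strong Stackelberg equilibrium [4, 8], the equilibrium most favourable to the agent is selected. Optimal pairs always exist (Appendix B.1). A diagram *admits* a property if some model on it has that property.

## 3 Materiality

Let $D$ be a decision of the agent, and let $X\in\mathrm{Pa}(D)$ be a structure node or a respondent's decision.

**Definition 3 (Materiality).** $X$ is *material* for $D$ if deleting the edge $X\to D$ lowers the value.

For a subgraph $\mathcal H$ of $\mathcal G$, form $\mathcal H^+$ by adding a *feedback edge* $U\to F_i$ for every utility node $U$ of every respondent $i$. These edges express that a respondent acts on what it expects to happen. A node is *live in* $\mathcal H$ if it has a directed path in $\mathcal H^+$ to a utility node of the agent.

**Definition 4 (Strategic reduction).** Let $\mathcal R_0$ be $\mathcal G$ with all edges into the agent's decisions removed. Obtain $\mathcal R_{t+1}$ from $\mathcal R_t$ by restoring every removed edge $Z\to D$ for which some utility node $U$, of any player, satisfies three conditions in $\mathcal R_t$:

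- $U$ is live;
- $U$ is a descendant of $D$;
- $Z$ is d-connected to $U$ given $\mathrm{Fa}(D)\setminus\{Z\}$.

The limit $\mathcal R$ is the *strategic reduction*. The *rank* of a restored edge is the least $t$ for which it lies in $\mathcal R_t$. Without qualification, *live* means live in $\mathcal R$.

Each round before the limit restores an edge and uses only reachability and d-separation tests. So $\mathcal R$ is computable in polynomial time.

**Theorem 1 (Materiality criterion).** *A typed diagram admits materiality of $X$ for $D$ if and only if $X\to D$ is in $\mathcal R$. Moreover, every model has an optimal pair in which all of the agent's rules use only their parents in $\mathcal R$.*

For soundness, we average out the discarded observations in a way that preserves the payoff of every deviation by every live respondent.

Completeness is harder, because a decision may have no causal effect on the agent's utility. We build a model in which respondents audit the agent. Each bets that certain tests will be passed, and a refusal to bet fails a test belonging to a player closer to the agent's utility. News of the refusal may have to pass through the agent's own decisions, where the agent would like to suppress it. Further tests prevent this, and the ranks keep the construction from being circular.

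In the scholarship example, the path $V\to F\to S\to U$ makes $V$ live. The active path $X\leftarrow F\to V$ then restores $X\to D$. This is Holmström's informativeness principle [3] in graphical form: a signal can be useful because it adds information about hidden effort.

If the edge $F\to S$ is deleted, the student is no longer live. Then $X$ is always immaterial, although it still reveals her effort and she still cares about the award. So simply pooling all players' utilities would give an incomplete criterion.

## 4 Response incentives

From now on, $W$ denotes a structure node.

**Definition 5 (Response incentive).** $W$ has a *response incentive* at the agent's decision $D$ if, for every optimal pair, some replacement of $f^W$ changes $D(\varepsilon)$ for some $\varepsilon$ while all decision rules are held fixed.

**Theorem 2 (Response incentive criterion).** *A typed diagram admits a response incentive on $W$ at $D$ if and only if $\mathcal R$ has a directed path from $W$ to $D$.*

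In the example, $\mathcal R$ contains $A\to X\to D$. The university may be driven to treat students differently according to $A$, even though $A$ is independent of their effort and their scores. Withholding $X$ removes this path, and Theorem 2 then certifies that the incentive is gone.

## 5 Instrumental control incentives

Following [1], we give $W$ the value that it would have taken under other behaviour and ask whether the agent's utility changes. Here the alternative is a whole policy, and the respondents adapt to it. Let $W_{\pi',\sigma'}(\varepsilon)$ be the value of $W$ under the pair $(\pi',\sigma')$.

**Definition 6 (Instrumental control incentive).** There is an *instrumental control incentive* on $W$ if, for every optimal pair $(\pi,\sigma)$, there is a policy $\pi'$ such that every response $\sigma'$ to $\pi'$ satisfies

$$\mathbb E_{\pi,\sigma}\big[\mathcal U_{W_{\pi',\sigma'}}\big]\ne\mathbb E_{\pi,\sigma}[\mathcal U].$$

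On the left, $W$ is set to $W_{\pi',\sigma'}(\varepsilon)$ and the rules $(\pi,\sigma)$ are held fixed. Quantifying over every response excludes effects that come only from an arbitrary switch of equilibrium.

**Theorem 3 (Instrumental control incentive criterion).** *A typed diagram admits an instrumental control incentive on $W$ if and only if $\mathcal R^+$ has a directed path from a decision of the agent to $W$, and $\mathcal R$ has a directed path from $W$ to a utility node of the agent.*

The score $S$ meets this criterion through $D\to V\to F\to S\to U$, although it is settled before the award is made. Placing a delicate variable upstream of an agent's decisions therefore does not protect it.

## 6 Impact incentives

We measure impact against a *constant* policy, which takes a fixed default action at each decision.

**Definition 7 (Impact incentive).** There is an *impact incentive* on $W$ relative to a constant policy $\pi'$ if $\Pr(W_{\pi,\sigma}\ne W_{\pi',\sigma'})>0$ for every optimal pair $(\pi,\sigma)$ and every response $\sigma'$ to $\pi'$.

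**Theorem 4 (Impact incentive criterion).** *A typed diagram admits an impact incentive on $W$, relative to some constant policy, if and only if $\mathcal R^+$ has a directed path to $W$ from a live decision of the agent.*

For example, add a childless node for the student's sleep, with parent $F$. It admits an impact incentive but no instrumental control incentive. Lost sleep can be an unavoidable side effect of the optimal rule.

## 7 Related work

**Single-agent criteria.** With one decision and no respondents, $\mathcal R$ is the minimal reduction of Lauritzen and Nilsson [9], and our graphical conditions become those of [1]. With several decisions and no respondents, Theorem 1 is the perfect-recall case of the criterion of van Merwijk et al. [10]. For single agents that forget, see [11, 12].

Our construction uses two devices from this literature. Sharing a secret along a chain of colliders comes from [1, 11]. Forcing a decision to copy an observation, by revealing only the table entry that the observation indexes, comes from [10]. The audits by respondents, and the bounds on what their choices can leak, are added here.

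**Causal games.** Koller and Milch [13] introduced multi-agent influence diagrams and strategic relevance, and Hammond et al. [14] gave them causal semantics. Milch and Koller [15] give an iterative procedure for finding observations that can be ignored in some Nash equilibrium. It is the closest precursor of Definition 4, but its guarantee does not extend to commitment: our example has a Nash equilibrium that ignores $X$. Mishra et al. [16] represent commitment as an intervention in a causal game. Kühne et al. [17] study a leader that commits to a predictor while a follower intervenes on a causal model. We know of no earlier complete incentive criterion for a committed agent.

**Contract theory.** Holmström [3, 18] showed that optimal contracts need depend only on a sufficient statistic for hidden actions. Our averaging step descends from his argument. His results concern particular distributions in moral hazard problems. Ours concern what follows from the graph alone, for any arrangement of hidden actions, private information and signalling over time.

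## 8 Discussion and conclusion

The strategic reduction and its feedback edges determine which of five kinds of incentive an anticipated agent can have. Several limitations remain.

First, completeness requires a typed diagram. Without this assumption, it matters who shares each observation. Suppose the agent sees a fair coin that enters nobody's payoff, and two respondents try to guess the agent's binary action. If both see the coin, it is immaterial, because the game splits into two identical games. Now suppose only the first sees it, and the agent is paid the first's accuracy minus the second's. Playing the coin earns $1/2$ and ignoring it earns $0$, so the coin is valuable as a secret key. We do not give a complete criterion for untyped diagrams.

Second, soundness assumes favourable equilibrium selection, which is no restriction when responses are unique. The witnesses for materiality, response incentives and value of control do not need this assumption (Lemma 7(b)).

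Third, we assume perfect recall, and Theorem 1 does not characterise when the agent must remember its own past actions. Finally, our witnesses can have very large domains. They show that the graph alone supports no stronger certificate, but they do not show how common the incentives are.

## Appendix A. Value of control

A structure node $W$ has *positive value of control* if some replacement of $f^W$, known to all players, raises the value.

**Theorem 5 (Value of control criterion).** *A typed diagram admits positive value of control for $W$ if and only if $W$ is live.*

## Appendix B. Proofs

### B.1 Preliminaries

We use three standard facts.

**(F1)** Fix fully mixed behaviour for the agent and at any set of respondents' contexts. For each $\nu>0$, the remaining contexts can be given fully mixed behaviour with regret at most $\nu$. This is Nash's theorem for the perturbed game with one player per context [19].

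We *re-solve* those contexts by applying (F1) along a sequence with $\nu\to0$ and passing to a convergent subsequence. In particular, every policy has a response. The set of pairs is closed by a diagonal argument, so optimal pairs exist.

**(F2)** Along a sequence with vanishing regrets, a respondent's gain at a possible context from changing that decision and all its later ones also vanishes [20]. In particular, a response is a Nash equilibrium among the respondents.

**(F3)** Nodes $Z$ and $U$ are d-connected given a set $\mathbf S$ containing neither if and only if a path avoiding $\mathbf S$ joins them in the moral graph of the ancestors of $\{Z,U\}\cup\mathbf S$ [21]. The moral graph joins any two nodes that lie in a common family.

In $\mathcal R^+$, all decisions and utility nodes of a respondent can reach one another, by perfect recall and Definition 1. So either all of them are live, and we call the respondent live, or none is. The same holds in each $\mathcal R_t^+$. A non-live decision of the agent has no parents in $\mathcal R$.

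### B.2 An optimal policy that respects the reduction

A policy *respects* $\mathcal R$ if its rules use only their parents in $\mathcal R$.

**Lemma 1 (Averaging).** *For fully mixed $(\pi,\sigma)$, there is a fully mixed policy $\tilde\pi$ respecting $\mathcal R$ such that replacing $\pi$ by $\tilde\pi$ preserves the law of $\mathrm{Pa}(U)$:*

- *under $\sigma$, for each utility node $U$ of the agent;*
- *under $(\tau_i,\sigma_{-i})$, for each live utility node $U$ of respondent $i$ and every strategy $\tau_i$ of $i$.*

*Proof.* We replace the agent's rules from last to first. Suppose the rules after $D$ already respect $\mathcal R$. Let $\mathbf K$ be the parents of $D$ in $\mathcal R$, let $\mathbf N=\mathrm{Pa}(D)\setminus\mathbf K$, and let $\mathbf A$ be the proper ancestors of $D$ in $\mathcal G$.

Every node of $\mathbf A$ is an ancestor of $\mathrm{Pa}(D)$ in $\mathcal R$. Indeed, follow a directed path towards $D$ until it first meets $\mathrm{Pa}(D)$. By perfect recall, none of these edges enters a decision of the agent.

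Call two nodes of $\mathbf A\setminus\mathbf K$ *linked* if both lie in $\mathrm{Fa}(V)$ for some $V\in\mathbf A$ that is not a decision of the agent. Let $\mathbf B$ consist of $\mathbf N$ and all nodes joined to it by chains of links. If $V\in\mathbf A$ and $\mathrm{Fa}(V)$ meets $\mathbf B$, then $\mathrm{Fa}(V)\subseteq\mathbf B\cup\mathbf K$. For the agent's decisions this holds because $\mathrm{Fa}(V)\subseteq\mathrm{Pa}(D)$.

Let $\varphi(\mathbf b,\mathbf k)$ be the product of the conditional probabilities $p(v\mid\mathrm{pa}(V))$ over these nodes $V$, under $(\pi,\sigma)$. Writing $\mathbf n$ for the restriction of $\mathbf b$ to $\mathbf N$, define

$$\tilde\pi^D(d\mid\mathbf k)=\frac{\sum_{\mathbf b}\varphi(\mathbf b,\mathbf k)\,\pi^D(d\mid\mathbf n,\mathbf k)}{\sum_{\mathbf b}\varphi(\mathbf b,\mathbf k)}.$$

Use the uniform distribution where the denominator vanishes. This rule is fully mixed.

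Let $U$ be a live utility node. If $U$ does not descend from $D$ in $\mathcal R$, the replacement cannot affect its parents. Otherwise, let $\mathbf C$ be the ancestors of $U$ in $\mathcal R$ that lie outside $\mathbf A\cup\{D\}$. This set includes $U$.

*No node of $\mathbf B$ is a parent in $\mathcal R$ of a node of $\mathbf C$.* Suppose one were. Take a chain of links from $\mathbf N$ to it, starting at the chain's last node $Z\in\mathbf N$, and continue along a directed path through $\mathbf C$ to $U$. This joins $Z$ to $U$ in the moral graph of the $\mathcal R$-ancestors of $\mathrm{Fa}(D)\cup\{U\}$, and it avoids $\mathrm{Fa}(D)\setminus\{Z\}$. By (F3), the edge $Z\to D$ would have been restored, a contradiction.

The law of $\mathrm{Pa}(U)$ is a marginal of the product of the conditional probabilities over $\mathbf A\cup\{D\}\cup\mathbf C$. The variables $\mathbf B$ occur there only in $\varphi$ and $\pi^D$, and none lies in $\mathrm{Pa}(U)$. Summing them out gives the same result with $\tilde\pi^D$ as with $\pi^D$.

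Finally, suppose $U$ belongs to respondent $i$. Any decision $F\in\mathbf A$ of $i$ is an ancestor of $U$ in $\mathcal G$. So $\mathrm{Fa}(F)\subseteq\mathrm{Pa}(U)$, which is disjoint from $\mathbf B$. Thus $\varphi$ contains no rule of $i$, and the same calculation holds for every $\tau_i$. ∎

**Lemma 2.** *Choose any constant actions for the agent's non-live decisions. Some optimal pair takes those actions and respects $\mathcal R$. It is a limit of fully mixed profiles that respect $\mathcal R$ and have vanishing regrets.*

*Proof.* Take a sequence witnessing an optimal pair, and apply Lemma 1 to each term. The agent's expected utility is unchanged.

A respondent's regret at a decision $F$ involves only its utility nodes $U$ that descend from $F$. These satisfy $\mathrm{Fa}(F)\subseteq\mathrm{Pa}(U)$, so the regret is determined by the laws of $\mathrm{Pa}(U)$ under its own deviations. Live respondents' regrets are therefore unchanged too.

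Under a policy that respects $\mathcal R$, live nodes depend only on live nodes. We may thus replace the agent's non-live rules by fully mixed rules that read nothing and tend to the chosen constants. We then re-solve the non-live respondents' contexts. The limit is the required pair. ∎

**Lemma 3.** *Let $(\pi,\sigma)$ be as in Lemma 2, and let $\mathbf Z$ be the ancestors of $W$ in $\mathcal R^+$. Suppose that every decision of the agent in $\mathbf Z$ is non-live, and that $\pi'$ agrees with $\pi$ at those decisions. Then some response $\sigma'$ to $\pi'$ has $W_{\pi',\sigma'}(\varepsilon)=W_{\pi,\sigma}(\varepsilon)$ for all $\varepsilon$.*

*Proof.* The set $\mathbf Z$ contains all or none of each respondent's decisions and utility nodes. Keep the sequence of rules from Lemma 2 inside $\mathbf Z$. Outside $\mathbf Z$, let the agent's rules tend to $\pi'$ and re-solve the respondents' contexts. Nodes in $\mathbf Z$ read only nodes in $\mathbf Z$, so regrets there are unchanged. The limit is a pair with the same rules on $\mathbf Z$ as $(\pi,\sigma)$. ∎

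### B.3 Models in which respondents audit the agent

All the completeness proofs use the following construction. Let $n$ be the number of nodes. Fix $\eta\in(0,1/2]$ and put $\kappa=(r(n+2)+1)\eta$. We always take $\eta$ small enough that $\kappa<1/20$.

**Registers and tests.** The value of each non-utility node is a tuple of *registers* with finite alphabets. A register is either *free* or has a *script*. A script prescribes its value from the parents' registers, earlier registers of the same node and, at a structure node, fresh randomness. Structure nodes always obey their scripts. A *test* at a utility node is a condition on its parents' registers.

To *send* a register along a directed path, we add a register at each subsequent non-utility node, scripted to copy the previous one. A copy across an edge into a decision of the agent is a *wire*. Its rank is that of the edge, and it is *faithful* in a run if the agent copies correctly.

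Each proof supplies some *base* registers and tests, with wires only on edges of $\mathcal R$. We extend them in three steps.

**Step 1: Bets.** For each live respondent $i$, let $t(i)$ be the least $t$ for which $i$ is live in $\mathcal R_t$. Choose a shortest path in $\mathcal R_{t(i)}^+$ from $F_i$ to a utility node of the agent. Order the live respondents by $t(i)$, and then by the length of this path. The first utility node on the path belongs to the agent or to an earlier respondent.

Give $F_i$ a free bit $\beta_i$, and say that $i$ *bets* if $\beta_i=1$. Send $\beta_i$ along the path to that first utility node, and test there that it equals 1. We call this the *alarm* of $i$.

Add an independent register at $T_i$, the *nudge*, which fires with probability $\theta_i\in(0,\eta]$. By default $\theta_i=\eta$. When it fires, the script requires $\beta_i=1$.

**Step 2: Guards.** We give every wire a *guard*, including the wires that guards themselves create. Consider a wire of rank $t+1$ from a register $b$ at $Z$ to a register $b'$ at $D$. Definition 4 supplies three things in $\mathcal R_t$:

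- a live utility node $U$;
- a directed *control path* from $D$ to $U$;
- a path $P$ from $Z$ to $U$ that is active given $\mathrm{Fa}(D)\setminus\{Z\}$.

Split $P$ into maximal directed *legs*. Its interior non-colliders lie outside $\mathrm{Fa}(D)$. No collider is $D$ or an earlier decision of the agent, since both its neighbours would lie in $\mathrm{Pa}(D)$ and one would be an interior non-collider. So each collider has a directed *delivery path* to $\mathrm{Pa}(D)$, which we stop at its first node in that set.

By perfect recall, no leg or delivery path enters a decision of the agent up to and including $D$. Only the final leg and the control path can enter later ones. Each fork is an ancestor of $D$ outside $\mathrm{Fa}(D)$, so no fork is a decision of the agent.

*Case A: $P$ is directed.* Send $b$ along $P$ and $b'$ along the control path. Test at $U$ that they agree.

*Case B: $P$ has forks $S_1,\dots,S_k$, in order from $Z$.* Let $C_j$ be the collider between $S_j$ and $S_{j+1}$. Let $C_0$ be the head of the leg from $S_1$ towards $Z$. Either $C_0=Z$, or $C_0$ is a collider and we send $b$ to it along the first leg.

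At each $S_j$, draw an independent uniform table $s_j$ that maps the alphabet of $b$ to $\mathbb Z_m$. If $S_j$ is a respondent's decision, draw the table at its type and script $S_j$ to copy it. Send each table down both its legs. The nodes $C_0,\dots,C_{k-1}$ do not store what is sent to them. They store only

$$y=s_1(b)\ \text{ at } C_0,\qquad c_j=s_{j+1}-s_j\ \text{ at } C_j\quad(1\le j<k).$$

Send these along the delivery paths. (If $C_0=Z$, then $y$ is already observed.) Give $D$ a register $g$ with script $y+\sum_jc_j(b)$, which equals $s_k(b)$. Send $b'$ and $g$ along the control path, and test at $U$ that $g=s_k(b')$.

A guard creates finitely many wires, all of lower rank and at later decisions. So the recursion ends in a finite forest of guards, whose size $\Gamma$ does not depend on any alphabet. Choose the moduli from the leaves upwards so that each Case B guard $\gamma$ has

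$$m_\gamma\ \ge\ \frac{\Gamma}{\eta}\,4^r\prod_{\gamma'\text{ below }\gamma}m_{\gamma'},\tag{1}$$

where $m_{\gamma'}=1$ in Case A. The moduli do not depend on the base alphabets.

The construction has the following property.

**(P)** Of the registers added by a guard at $D$, only $y$, the $c_j$ and their copies can lie in $\mathrm{Pa}(D)$. By perfect recall, no others are seen at any earlier decision of the agent.

**Step 3: Payoffs.** Let $L_i$ be the number of player $i$'s utility nodes at which some test fails, with $i=0$ for the agent. The agent receives $-L_0$. Respondent $i$ receives

$$\beta_i(\eta-L_i)-(n+2)\cdot\#\{\text{decisions of } i \text{ that disobey a script}\},$$

with $\beta_i=0$ if it has no bet. Definition 1 permits these payoffs: each utility node of $i$ sees $\beta_i$, and one below its last decision sees its whole history.

In Appendix B.6, some live respondents get a second free bit at $F_i$ and an extra payoff in $[0,\eta/2]$. Their nudges also prescribe a uniformly random value for that bit. Lemmas 4–6 and 7(b) allow for this.

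**Lemma 4.** *In any pair, respondents obey their scripts almost surely at every possible context, and $\Pr(\beta_i=1,\ L_i>0)\le(n+2)\eta$.*

*Proof.* Apart from penalties, payoffs lie in $[-n,1]$. From any context, modify a respondent's continuation so that it obeys from the first moment at which it would have disobeyed. Runs without such a moment are unchanged, and every other run gains at least 1. By (F2), the probability of disobedience tends to zero.

Obeying and betting only when nudged yields at least $-n\eta$ in expectation. The equilibrium payoff is at most $2\eta-\Pr(\beta_i=1,\ L_i>0)$. Comparing the two gives the bound. ∎

**Lemma 5.** *In any pair, each Case B guard has $\Pr(b'\ne b,\ g=s_k(b'))\le\eta/\Gamma$.*

*Proof.* Call the guard $\gamma$. Let $\mathbf Y$ list all respondents' free bits and the registers $y$ of all guards below $\gamma$. For each value $\mathbf y$, consider the run in which $\mathbf Y$ is overwritten by $\mathbf y$, the agent uses its policy, and all other registers obey their scripts. On the event $\mathbf Y=\mathbf y$, this is almost surely the actual run. By (1) and a union bound over $\mathbf y$, it suffices to bound the probability by $1/m_\gamma$ in each overwritten run.

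Condition on $c_1,\dots,c_{k-1}$ and on all randomness other than the tables of $\gamma$. The table $s_k$ remains uniform. The only scripts that read registers added by $\gamma$, directly or indirectly, belong to $\gamma$ and the guards below it. Those lower guards are at later decisions, and their registers $y$ have been fixed. By (P), the agent's observations up to $D$ therefore depend on $s_k$ only through the register $y$ of $\gamma$.

The register $b$ is computed before $y$, so it is fixed by the conditioning. Hence $(b',g)$ depends on $s_k$ only through the single entry $s_k(b)$. If $b'\neq b$, then $g=s_k(b')$ with probability $1/m_\gamma$. ∎

Let $E$ be the union of the following events:

1. $L_0>0$;
2. some live respondent $i$ has $\beta_i=1$ and $L_i>0$;
3. some Case B guard has $b'\ne b$ and $g=s_k(b')$.

**Lemma 6 (Audit).** *In any pair, $\Pr(E)\le\mathbb E[L_0]+\kappa$. Almost surely outside $E$, every wire is faithful, every live respondent bets, and every test at a live utility node passes.*

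*Proof.* The bound follows from Lemmas 4 and 5. Fix a run outside $E$ in which the respondents obey. We show by induction on $t$ that wires of rank at most $t$ are faithful. There are none of rank 0.

Assume the claim for $t$. The agent's tests pass, since event 1 does not occur. Take the respondents that are live in $\mathcal R_t$ in their order. The alarm of $i$ travels within $\mathcal R_t$, so it arrives unchanged. It is tested by the agent or an earlier respondent, so that test passes. Hence $i$ bets. Since event 2 does not occur, all tests of $i$ pass.

Now take a wire of rank $t+1$. Its guard uses wires of rank at most $t$, and its test is at a node that is live in $\mathcal R_t$. So the test passes on correctly transmitted values. In Case A this gives $b'=b$. In Case B it gives $g=s_k(b')$, and then $b'=b$ because event 3 does not occur.

This completes the induction. The argument of the second paragraph, applied to $\mathcal R_t=\mathcal R$, gives the remaining claims. ∎

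Call a policy *honest* if it obeys all scripts. Guard tests pass whenever all scripts are obeyed.

**Lemma 7 (Honest play).**

*(a) Suppose there are no second bits or extra payoffs, and the base tests pass whenever all scripts are obeyed and all bets are placed. Then the value is 0, and $\Pr(E)\le\kappa$ in every optimal pair.*

*(b) Suppose the base tests pass whenever all scripts are obeyed. Then, in every response to an honest policy, all live respondents bet almost surely.*

*Proof.* (a) When everyone obeys and bets, each player receives its greatest possible payoff. Let the agent's rules, and the behaviour at the contexts that this play reaches, tend to this play. Re-solve the other contexts. Regrets vanish at the reached contexts too, since conditional payoffs there tend to their maxima. So the value is 0. Every optimal pair then has $\mathbb E[L_0]=0$, and Lemma 6 applies.

(b) We use backward induction on the order of Step 1. The only tests of $i$ that could fail are the alarms of later respondents, and these respondents bet almost surely.

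Let $i$ deviate by always betting, leaving any second bit as it was. Take a run with positive probability under this deviation, and change its nudge register so that it prescribes the free bits that $i$ chose. The resulting run has positive probability in equilibrium. This is because only $i$ sees the nudge, and the later decisions of $i$ obey scripts that do not read it.

So the later respondents still bet after the deviation, and the tests of $i$ pass. The deviation gains at least $\eta/2$ on runs where $i$ would not have bet, and changes no other run. Such runs must therefore have probability zero. ∎

### B.4 Materiality criterion

**Soundness.** Lemma 2 gives an optimal pair that respects $\mathcal R$, as does its approximating sequence. Deleting an edge outside $\mathcal R$ leaves this pair available.

**Completeness.** Let $X\to D$ be in $\mathcal R$. As base, place at $X$ a register $b$ that is uniform on $q$ symbols, and add a wire from it to $b'$ at $D$. If $X$ is a respondent's decision, $b$ is drawn at its type and copied. The value is 0 by Lemma 7(a).

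Consider any pair in which $D$ ignores $X$. As in Lemma 5, overwrite all respondents' free bits and all registers $y$. Also overwrite all registers at the agent's decisions before $D$. The number $Q$ of possible assignments does not depend on $q$, because the new wire's guard and those below it add no registers at those earlier decisions.

By (P), in each overwritten run $\mathrm{Pa}(D)\setminus\{X\}$ is independent of $b$. Hence $\Pr(b'=b)\le Q/q$ in the actual run. Taking $q=2Q$ gives $\Pr(E)\ge1/2$, so $\mathbb E[L_0]\ge1/2-\kappa>0$ by Lemma 6. Deleting the edge lowers the value. ∎

### B.5 Response incentive criterion

**Soundness.** In the pair of Lemma 2, $D$ depends only on its ancestors in $\mathcal R$.

**Completeness.** As base, draw a fair bit at $W$ and send it to $D$ along a path in $\mathcal R$. By Lemmas 6 and 7(a), in every optimal pair the copy at $D$ equals this bit with probability at least $1-\kappa>1/2$. If flipping the bit in $f^W$ never changed $D$, that probability would be exactly $1/2$. ∎

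### B.6 Instrumental control incentive criterion

**Soundness.** Use the pair of Lemma 2. If $W$ has no path in $\mathcal R$ to a utility node of the agent, setting $W$ does not affect $\mathcal U$. If no decision of the agent reaches $W$ in $\mathcal R^+$, Lemma 3 gives every $\pi'$ a response that leaves $W$ unchanged.

**Completeness.** Choose a simple path in $\mathcal R^+$ to $W$ from a decision $D$ of the agent that meets no other decision of the agent. All its nodes are live, since $W$ is.

Give $D$ a free bit, the *flag*, and send it along this path. At each feedback edge $U\to F_j$, give $F_j$ a second free bit, its *forecast*. Pay $j$ an extra $\eta/2$ at $U$ if the forecast equals the arriving flag, and send the forecast onward as the new flag.

At $W$, store only $w=z\cdot(\text{arriving flag})$, where $z$ is a fair bit that is not itself stored. Send $w$ along a path in $\mathcal R$ to a utility node of the agent. Pay the agent an extra $1/2$ if a 1 arrives there. There are no base tests.

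*Honest policies control the flag.* Let the agent be honest with constant flag $v$, and take any response. By Lemma 7(b), all bets are placed and all tests pass. Number the forecasters along the path, and let $e_j$ be the probability that the flag arriving at forecaster $j$ differs from $v$. Then $e_1=0$.

Suppose $j$ deviates by betting and forecasting $v$ whenever it is not nudged. Apart from the nudge register, play on that event has the law of equilibrium play given a nudge that prescribes $v$. Such a nudge has probability $\theta_j/2$. So the tests of $j$ still pass, and its forecast is wrong with conditional probability at most $2e_j/\theta_j$. Its equilibrium forecast must do at least as well, which gives

$$e_{j+1}\le e_j+\theta_j+2e_j/\theta_j.$$

Choose the $\theta_j$ from last to first, each small enough relative to the later ones. The flag arriving at $W$ then equals $v$ with probability at least $1-\kappa$.

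*Optimal pairs are nearly honest.* Taking $v=1$ shows that the value is at least $(1-\kappa)/4$. By Lemma 6, any pair has

$$\mathbb E[\mathcal U]\le-\mathbb E[L_0]+\tfrac12\big(\Pr(w=1)+\Pr(E)\big)\le\tfrac14+\tfrac12\kappa-\tfrac12\mathbb E[L_0].$$

An optimal pair $(\pi,\sigma)$ therefore has $\mathbb E[L_0]\le3\kappa/2$ and $\Pr(E)\le3\kappa$.

*The intervention lowers utility.* Let $\pi'$ be honest with flag 0, and let $\sigma'$ be any response. For the same $\varepsilon$, compare the run of $(\pi',\sigma')$ with the run of $(\pi,\sigma)$ in which $z$ is set to 0. The first has $w=1$ with probability at most $\kappa$. The second lies in $E$ with probability at most $6\kappa$.

Outside these events, both runs have $w=0$, all bets placed, all wires faithful and all guard tests passed. So every guard register takes its scripted value in both. No script reads a flag or forecast except along the chosen path and through $w$. Hence the whole node $W$ has the same value in the two runs.

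Setting $W$ to $W_{\pi',\sigma'}$ under $(\pi,\sigma)$ then reproduces the second run, in which the agent's utility is 0. Its utility never exceeds $1/2$, so

$$\mathbb E_{\pi,\sigma}\big[\mathcal U_{W_{\pi',\sigma'}}\big]\le\tfrac72\kappa<\tfrac14(1-\kappa)\le\mathbb E_{\pi,\sigma}[\mathcal U].\qquad∎$$

### B.7 Impact incentive criterion

**Soundness.** Suppose no live decision of the agent reaches $W$ in $\mathcal R^+$. In Lemma 2, let the non-live decisions take the actions of $\pi'$. Lemma 3 then gives a response to $\pi'$ that leaves $W$ unchanged.

**Completeness.** Choose a simple path in $\mathcal R^+$ from a live decision $D$ of the agent to $W$. Its live nodes form an initial segment, which ends at a non-utility node $V$. The rest of the path enters no decision of the agent.

Fix $p\in(0,1/2]$ with $r(n+2)p<1/3$. Then take $\eta\le p$ small enough that $\kappa/p^{2r}<1/3$.

Give $D$ a flag bit with script 1, and send it along the path. At each feedback edge $U\to F_j$, test at $U$ that the flag is 1, and send $\beta_j$ onward as the new flag. If $j$ is not live, give it a bet, nudge and payoff as in Steps 1 and 3, with $p$ in place of $\eta$ and with no alarm. Lemma 4 holds for $j$ with $p$ in place of $\eta$. Finally, send the flag at $V$ along a path in $\mathcal R$ to a live utility node, and test there that it is 1.

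*Optimal pairs.* By Lemmas 6 and 7(a), the flag at $V$ is 0 with probability at most $\kappa$. Consider a later bettor $j$ on the path, and suppose its arriving flag is 0 with probability $e$. Since $j$ is not live, this is its only test. Always betting reproduces equilibrium play given a nudge, so it earns at least $p-e/p$. The equilibrium payoff is at most $p\Pr(\beta_j=1)$. Hence $\Pr(\beta_j=0)\le e/p^2$. The flag at $W$ is therefore 1 with probability at least $1-\kappa/p^{2r}>2/3$.

*The baseline.* Let $\pi'$ be a constant policy that sets every flag register at the agent's decisions to 0. In any response, Lemma 4 shows that each bettor on the path raises the probability of flag 1 by at most $(n+2)p$. So the flag at $W$ is 1 with probability less than $1/3$.

Thus $W$ differs between the two pairs with positive probability. ∎

### B.8 Value of control criterion

**Soundness.** Let $W$ be non-live, and apply Lemma 2 to the model with $f^W$ replaced. Run its approximating sequence in the original model. Live nodes do not depend on $W$, so the agent's utility and the live respondents' regrets are unchanged. Re-solving the other respondents' contexts gives a pair of the original model with the same utility.

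**Completeness.** As base, place a constant bit at $W$, send it along a path in $\mathcal R$ to a live utility node, and test that it is 1. If the constant is 0, Lemma 6 gives $\Pr(E)=1$ in every pair, so the value is at most $\kappa-1$. Replacing the constant by 1 raises the value to 0, by Lemma 7(a). ∎
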